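# A Recursive Method for Learning Bayesian Networks in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that the distribution of a Bayesian network on $n$ variables can be learned in time $2^{O(n/\log n)}$ from polynomially many observations. We assume only that each variable has a bounded number of parents and that the conditional probabilities are bounded away from zero. The graph and its ordering are unknown, the graph need not have small separators, and faithfulness is not required. The output is a sampler, with the same running time, whose distribution is close to the true one in total variation. The method rests on a recursive decomposition which applies to every sparse directed acyclic graph and which never has to be found. It implies that the Gibbs sampler mixes in $2^{O(n/\log n)}$ steps on every such network of bounded degree, whereas undirected models can require $2^{\Omega(n)}$ steps. A second recursion shows that this mixing exponent is optimal.

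**Keywords:** Bayesian network, decomposition, distribution learning, Gibbs sampler, pebble game

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table for each variable. When every variable has a bounded number of parents, a nearly linear number of observations determines the distribution up to a small error (Canonne et al., 2020). The difficulty of learning a large network is therefore computational.

There are three main approaches with guarantees. The first tests conditional independencies. Xie and Geng (2008) learn an undirected independence graph, split the variables at a separator, and repeat on both parts. Later algorithms have stronger bounds on the number of tests (Mokhtarian et al., 2024; Franquesa Monés et al., 2026). This approach relies on some form of faithfulness, whose finite-sample version is restrictive (Uhler et al., 2013).

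The second approach optimizes a score. It needs no faithfulness, but the optimization is NP-hard (Chickering et al., 2004; Bhattacharyya et al., 2024a), and dynamic programming takes about $2^n$ steps (Koivisto and Sood, 2004; Silander and Myllymäki, 2006). Polynomial time is known for special graphs, such as trees (Chow and Liu, 1968), thin junction trees (Chechetka and Guestrin, 2007), and given skeletons that are forests or chordal (Choo et al., 2024; Bhattacharyya et al., 2024b).

The third approach treats the network as an undirected model. For positive networks of bounded degree, an unnormalized density can be learned in polynomial time (Abbeel et al., 2006; Klivans and Meka, 2017). This does not provide a way to draw from the distribution. For Ising models, producing new observations can be cryptographically hard even when both the parameters and a sample are given (Risteski and Vuong, 2026). To our knowledge, no approach was known to learn a sampler in time $2^{o(n)}$, even for positive networks of bounded degree.

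In this paper, we obtain the time bound $2^{O(n/\log n)}$ for all positive networks with a bounded number of parents. We start from the case in which the method of Xie and Geng gains nothing, that of a graph without small separators. Cut a topological ordering in the middle. If few edges cross the cut, we hold their endpoints fixed and treat the two parts one after the other. If many edges cross, then fewer edges remain inside the parts, and we treat one part inside each step of the other. Applied recursively, this rule transforms one observation into an independent one while overriding only $O(n/\log n)$ tables at any time. The existence of such a transformation bounds the mixing time of the Gibbs sampler. Since the Gibbs sampler uses only the undirected model, neither the ordering nor the decomposition has to be learned.

Section 2 fixes the notation. Section 3 states the main results and describes the algorithm. Section 4 illustrates the recursion, shows that the mixing bound is sharp, and counts the operations. Related work and open questions are discussed in Section 5. All proofs are in the Appendix.

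## 2. Notation and Definitions

Let $G$ be a DAG on $V=\{1,\ldots,n\}$, and let $pa(v)$ and $ch(v)$ denote the parents and children of $v$. The labels need not be in topological order. A distribution

$$P(x)=\prod_{v\in V}p_v(x_v\mid x_{pa(v)}),\qquad x\in\{0,1\}^V,$$

is a **$(d,\delta)$-network** if every vertex has at most $d$ parents and every table entry is at least $\delta>0$. The number of children is unrestricted. The numbers $d$ and $\delta$, and the accuracy exponent $c$ below, are constants on which $O(\cdot)$ may depend. We assume that $n$ is large, use natural logarithms, and write

$$k=n/\log n.$$

The restriction to binary variables is harmless for learning. For any fixed alphabet, choose a map from bit strings of a fixed length onto the alphabet, with at most two strings per value. Replace each observed value by a random preimage. The bits form a network with a bounded number of parents and entries at least $\delta/2$, and decoding does not increase total variation distance.

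For a function $f$, let $\operatorname{osc}f=\max f-\min f$. Polynomials are multilinear, $x^S=\prod_{v\in S}x_v$, and $\|g\|$ is the sum of the absolute values of the coefficients of $g$. Let $\sigma(t)=1/(1+e^{-t})$.

Let $R$ be a positive distribution on the configurations of at most $n$ bits. Its **Gibbs sampler** repeatedly picks a variable uniformly and redraws it from its conditional distribution given the others. Two configurations are **neighbors** if they differ in one variable. Put

$$\mathcal E_R(f)=\sum_{\{x,y\}\text{ neighbors}}\min\{R(x),R(y)\}\,(f(x)-f(y))^2,$$

and let $\Phi(R)$ be the least number such that $\operatorname{Var}_R f\le\Phi(R)\,\mathcal E_R(f)$ for all $f$.

A **schedule** for a DAG is a sequence of vertex sets $F_0,\ldots,F_L$ such that

(1) $F_0=F_L=\emptyset$, and every vertex belongs to some $F_t$, and

(2) each step adds or removes one vertex, all of whose children belong to the current set.

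Its **length** is $L$ and its **width** is $\max_t|F_t|$. We think of $F_t$ as the set of variables held at zero by intervention. A schedule is a play of the reversible pebble game of Bennett (1989) on the reversed graph.

**Example 1.** Let $G$ have edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$. The sequence

$$\emptyset,\ \{4\},\ \{2,4\},\ \{2,3,4\},\ \{2,3\},\ \{1,2,3\},$$

followed by the same steps in reverse, is a schedule of width 3 and length 10.

## 3. A Recursive Method for Learning a Network

We first relate schedules to mixing and construct schedules recursively. We then give the learning algorithm and describe its steps.

### 3.1 Theoretical Results and the Learning Algorithm

**Theorem 1.** If the DAG of a $(d,\delta)$-network $P$ has a schedule of width $w$ and length $L$, then $\Phi(P)\le L^2\delta^{-w}$.

Thus it is enough to show that a narrow and reasonably short schedule exists. Given a schedule and a vertex set $C$, to **run the schedule keeping $C$** means to follow it while skipping every step at a vertex of $C$ after that vertex is first added. The current set always contains that of the original schedule, so all steps are legal, and the run ends at $C$. The reverse of a legal run is also legal.

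Let $\Delta$ bound the number of children in $G$. The following procedure builds a schedule for the subgraph induced by $K$. All parents, children and edges refer to that subgraph.

**PROCEDURE Schedule $(K,j)$**

1. Let $m$ be the number of edges. If $j=0$ or $m=0$, return the following schedule. Add all vertices that have a parent, in reverse topological order. Add and remove each remaining vertex in turn. Then undo the initial additions.
2. Let $A$ be the longest initial segment of a topological ordering that spans at most $m/2$ edges, and let $B=K\setminus A$.
3. Set $\mathcal S_A=$ Schedule $(A,j-1)$ and $\mathcal S_B=$ Schedule $(B,j-1)$.
4. Return the narrower of the following two schedules.
   - *Sequential combination.* Let $C$ be the set of vertices of $B$ with a parent in $A$. Run $\mathcal S_B$ keeping $C$, run $\mathcal S_A$, and reverse the first run.
   - *Nested combination.* Follow $\mathcal S_A$. Before each of its steps, say at $v$, run $\mathcal S_B$ keeping $ch(v)\cap B$. After the step, reverse that run.

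**Theorem 2.** Suppose that $G$ has at most $n$ vertices and $m$ edges, with at most $d$ parents and $\Delta$ children per vertex. For every integer $j\ge0$, the procedure returns a schedule with

$$w\le\frac{3m}{j+3}+2^{j+1}(\Delta+d+1),\qquad L\le(6n)^{2^j}.$$

When $\Delta\le n^{1/4}$, the choice $j=\lfloor\frac12\log_2n\rfloor$ gives $w=O(k)$ and $\log L=o(k)$. We state the resulting mixing bound in a form that allows conditioning, large estimation errors, and arbitrarily many children.

**Theorem 3.** Let $P$ be a $(d,\delta)$-network, and fix the values of a set $J$ of variables. Let $R$ be a positive distribution on the configurations having these values. Suppose that, on these configurations,

(1) $\operatorname{osc}(\log R-\log P)\le\kappa$, and

(2) $|\log R(x)-\log R(y)|\le\kappa$ for all neighbors $x$ and $y$.

Then, for $0<\varepsilon<1$ and from any initial state, the Gibbs sampler for $R$ is within total variation distance $\varepsilon$ of $R$ after

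$$\exp\{O(\kappa+|J|+n/\log n)\}\,\log(2/\varepsilon)$$

steps.

For $R=P$ we may take $\kappa=(\Delta+1)\log(1/\delta)$. Hence the Gibbs sampler mixes in $2^{O(n/\log n)}$ steps whenever $\Delta=O(n/\log n)$. In contrast, a low-temperature Ising model on a bounded-degree expander needs $2^{\Omega(n)}$ steps, because every balanced configuration cuts a linear number of edges.

For a network of bounded degree, we can now learn the undirected model and run its Gibbs sampler. Vertices with many children need more care. Their conditional log-odds may be impossible to estimate accurately, and we do not know which vertices they are. The algorithm therefore first finds a rough model, which is correct within a factor $2^{O(k)}$ at every point, and then corrects it by rejection sampling.

**Main Algorithm** (*Learning a sampler for a Bayesian network*)

1. Input: $d$, $\delta$, $c$ and independent observations from $P$, divided into two halves.
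2. From the first half, estimate the conditional log-odds of each variable and form the exceptional sets $W$ and $U$ (Section 3.2).
3. For each value $a$ of $x_U$, call RoughModel $(a)$ to obtain a distribution $R_a$ (Section 3.3).
4. From the second half, estimate the distribution of $x_U$ by its frequencies. For each $a$, call Correct $(a,R_a)$ to obtain an acceptance probability $s_a(x)$.
5. Output: the sampler that draws $a$ from the estimated distribution, and then draws $x$ from $R_a$ by Gibbs sampling and accepts it with probability $s_a(x)$. After a rejection it draws a new $x$ with the same $a$.

**Theorem 4.** Fix $d$, $\delta$ and $c>0$. Given $n^{O(1)}$ independent observations from any $(d,\delta)$-network $P$, the Main Algorithm runs in time $2^{O(n/\log n)}$. With probability at least $1-n^{-c}$, it returns a sampler whose distribution is within total variation distance $n^{-c}$ of $P$. Each draw takes time $2^{O(n/\log n)}$.

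### 3.2 Estimating the Undirected Model

The function $h=\log P$ is a polynomial $\sum_S\theta_Sx^S$ of degree at most $d+1$. The conditional probability that $x_v=1$, given all other variables, is $\sigma(g_v(x))$, where

$$x_vg_v(x)=\sum_{S\ni v}\theta_Sx^S.$$

Only the tables of $v$ and its children contribute to $g_v$. Thus $g_v$ has degree at most $d$, involves at most $d(1+|ch(v)|)$ variables, and satisfies

$$\|g_v\|\le b(1+|ch(v)|),\qquad b=4^{d+1}\log(1/\delta).\tag{1}$$

Put $\ell=\lceil\log n\rceil$, $D=\lceil\ell\log\ell\rceil$ and $\tau=n^{-c_1}$, where $c_1$ is a sufficiently large constant. Consider the polynomials of degree at most $d$ in at most $d(D+1)$ variables other than $v$, whose coefficients are multiples of $\tau$ of absolute value at most $b(D+1)$. Let $\hat g_v$ minimize the empirical mean of $(x_v-\sigma(g(x)))^2$ over this finite class. Write

$$x_v\hat g_v(x)=\sum_{S\ni v}\hat\theta_{S,v}x^S.$$

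With $\Gamma=b(\ell+1)+1$, define

$$W=\{v:\|\hat g_v\|>\Gamma\},\qquad U=\Big\{u:\sum_{v\notin W}\ \sum_{S\ni u,v}|\hat\theta_{S,v}|>k\Big\}.$$

We discard the estimates for $W$ and condition on $U$. A third exceptional set,

$$H^*=\{v:|ch(v)|>D\},$$

is unknown to the algorithm. It has at most $dn/D$ elements. Lemma 4 shows that all estimates outside $W\cup H^*$ are accurate, that $|W|=O(k)$, and that $|U|=O(\log n)$.

### 3.3 Constructing and Correcting a Rough Model

Fix $a$, and restrict all functions to the configurations with $x_U=a$. Let $P_a=P(\cdot\mid x_U=a)$. For $J\supseteq W\cup U$, define

$$\hat h_J(x)=\sum_{S\not\subseteq J}\hat\theta_{S,\min(S\setminus J)}\,x^S,\qquad Z_J(x_J)=\sum_{x_{V\setminus J}}e^{\hat h_J(x)},$$

and let $\pi_J(\cdot\mid x_J)=e^{\hat h_J}/Z_J(x_J)$. By the definition of $U$,

$$|\hat h_J(x)-\hat h_J(y)|\le k\quad\text{for all neighbors }x,y.\tag{2}$$

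If $x_J$ and $x'_J$ differ in one variable outside $U$, then

$$\frac{Z_J(x_J)}{Z_J(x'_J)}=\mathbb E_{Y\sim\pi_J(\cdot\mid x'_J)}\exp\{\hat h_J(x_J,Y)-\hat h_J(x'_J,Y)\}.\tag{3}$$

The next procedure tries every possible value of $H^*$. It selects a candidate whose model changes little when any other candidate is added to it.

**PROCEDURE RoughModel $(a)$**

1. Let $\mathcal J=\{W\cup U\cup H:|H|\le dn/D\}$.
2. For every union $J$ of two members of $\mathcal J$, possibly equal:
   - Estimate each ratio (3) from $2^{O(k)}$ independent Gibbs runs of length $2^{O(k)}$.
   - Connect each $x_J$ to the value that is zero on $J\setminus U$ by a shortest path. Sum the logarithms of the estimated ratios along it. This gives an estimate $z_J(x_J)$ of $\log Z_J(x_J)$ up to an additive constant.
   - Put $r_J=\hat h_J-z_J$.
3. For two such sets $J\subseteq J'$, write $r_J-r_{J'}=f_1(x_{J'})+f_2(x)$. Here $f_2$ consists of the terms of $\hat h_J-\hat h_{J'}$ that involve a variable outside $J'$. Put $\rho(J,J')=\operatorname{osc}f_1+\|f_2\|$.
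4. Choose $\hat J\in\mathcal J$ to minimize $\max_{J'\in\mathcal J}\rho(\hat J,\hat J\cup J')$.
5. Return $r=r_{\hat J}$ and $R_a\propto e^r$.

The correction is a logistic regression that separates the data from draws of $R_a$, as in noise-contrastive estimation (Gutmann and Hyvärinen, 2012). Let $\varepsilon=n^{-c}/7$, let $\kappa=O(k)$ be the bound in Lemma 5, and put $\nu=e^\kappa/\varepsilon$.

**FUNCTION Correct $(a,R_a)$**

1. For a polynomial $g$ of degree at most $d+1$ with coefficients in $[-n^3,n^3]$, put $s_g=\sigma(g-r-\log\nu)$ and
$$\mathcal L(g)=-\mathbb E_{P_a}\log s_g-\nu\,\mathbb E_{R_a}\log(1-s_g).$$
2. Estimate the first mean from the observations with $x_U=a$. Estimate the second from $\nu^2n^{O(1)}$ draws of $R_a$.
3. Minimize this convex estimate of $\mathcal L$ to within $\varepsilon^2/3$, and return $s_g$ at the resulting $g$.

## 4. Illustration and Evaluation of the Method

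We show how the two combinations work, and then examine how far the mixing bound could be improved.

### 4.1 Illustration of the Recursion

**Example 1. (Continued)** Take $A=\{1\}$ and $B=\{2,3,4\}$, so that $C=\{2,3\}$. The sequential combination gives the schedule of Section 2. Once variables 2 and 3 are held fixed, variable 4 can be released to follow its own table again. Variable 1 can then be changed without affecting any other variable. Releasing variables in this way keeps the intermediate configurations probable under $P$.

**Example 2.** Let $G$ be a bounded-degree bipartite expander with all edges directed from one side $A$ to the other side $B$. Every balanced separator has linear size, and so does the width of the sequential combination. However, neither side contains an edge, so each has a schedule of width 1. The nested combination has width at most $\Delta+2$.

### 4.2 Sharpness of the Mixing Bound

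**Theorem 5.** There are constants $d_0$ and $c_0>0$ such that, for all large $n$, some $(d_0,0.01)$-network $P$ on $n$ variables has the following properties.

(1) Every vertex has at most $d_0$ children.

(2) Every Markov chain with stationary distribution $P$ that changes at most $c_0n/\log n$ variables per step needs at least $2^{c_0n/\log n}$ steps, from its worst initial state, to come within total variation distance $1/4$ of $P$.

Thus, for every sufficiently large degree bound and sufficiently small $\delta$, the worst-case mixing time of the Gibbs sampler is $2^{\Theta(n/\log n)}$. The network in Theorem 5 is built recursively. It turns random input bits into a block of $\Theta(k)$ bits that is nearly unanimous, with failure probability $2^{-\Omega(k)}$.

### 4.3 Complexity Analysis

The class searched in Section 3.2 has $\exp\{(\log n)^{O(1)}\}$ members. There are $n^{O(1)}$ values of $x_U$. The number of candidate sets satisfies

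$$\log|\mathcal J|=O\big((n/D)\log D\big)=O(k).$$

This is why $D$ is chosen larger than $\log n$.

Each union $J$ has $O(k)$ elements, so $z_J$ and $\operatorname{osc}f_1$ are computed by listing $2^{O(k)}$ values. Every Gibbs run has length $2^{O(k)}$. In Correct, the domain is a box of polynomial dimension and diameter, and the objective has Lipschitz constant $\nu n^{O(1)}$. Projected subgradient descent therefore takes time polynomial in $\nu$ and $n$. Polynomially many bits of precision suffice throughout. The total time is $2^{O(k)}$, and we stop the algorithm if a failure of estimation makes it exceed this bound.

## 5. Conclusion

We have shown that every positive Bayesian network with a bounded number of parents can be learned in subexponential time from polynomially many observations. The result keeps two ideas of Xie and Geng (2008), learning an undirected model first and decomposing recursively. It needs neither faithfulness nor small separators, because the decomposition is used only in the analysis.

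Several ingredients come from earlier work. The choice between a small cut and fewer remaining edges is due to Hopcroft et al. (1977). For bounded degree, the width $O(n/\log n)$ in the reversible game follows from Dymond and Tompa (1985) and Chan (2013). We prove Theorem 2 because we also need a bound on the length. Paths with few excited sites were used for the East model by Aldous and Diaconis (2002), and Berger et al. (2005) bounded mixing times by the cutwidth, which is linear on expanders. The network of Theorem 5 combines noisy majority gates (Pippenger, 1985) with a recursion resembling those of Paul et al. (1977) and Berman et al. (1992). What is new here is the interpretation of pebbles as interventions, the sharp mixing exponent for Bayesian networks, and the learning theorem.

The results have limits. The algorithm returns neither a DAG nor a normalized density, and its sampler is subexponential but not polynomial. The proof needs positive tables. Theorem 5 concerns local Markov chains and is not a lower bound for all learning algorithms. We do not know whether positive networks of bounded degree can be learned in polynomial time.

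## Appendix A.

We begin with two elementary lemmas.

**Lemma 1.** In a $(d,\delta)$-network, every assignment to a set $S$ has probability at least $\delta^{|S|}$. This remains true conditionally on variables that precede all of $S$ in a topological ordering.

**Proof.** Generate the variables in that order. Whatever has happened earlier, each variable of $S$ takes its prescribed value with probability at least $\delta$. □

**Lemma 2.** (1) After $2n\Phi(R)\log\{1/(\varepsilon\min R)\}$ or more steps, the Gibbs sampler is within $\varepsilon$ of $R$, from any initial state.

(2) If $\operatorname{osc}(\log R-\log R')\le\kappa$, then $\Phi(R)\le e^\kappa\Phi(R')$.

**Proof.** The stationary flow between neighbors $x$ and $y$ is at least

$$\frac{R(x)R(y)}{n(R(x)+R(y))}\ge\frac{\min\{R(x),R(y)\}}{2n}.$$

Hence the spectral gap is at least $1/(2n\Phi(R))$. The transition operator is an average of orthogonal projections, so its eigenvalues are nonnegative. Part (1) is now the standard bound on the mixing time by the inverse gap times $\log\{1/(\varepsilon\min R)\}$ (Levin and Peres, 2017, Chapter 12).

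For (2), choose $\alpha$ with $\alpha\le R/R'\le\alpha e^\kappa$. Then $\operatorname{Var}_Rf\le\alpha e^\kappa\operatorname{Var}_{R'}f$ and $\mathcal E_R(f)\ge\alpha\mathcal E_{R'}(f)$. □

**Proof of Theorem 1:** For $\xi\in[0,1]^V$ and $F\subseteq V$, define $X(F,\xi)$ in topological order. Set $X_v=0$ for $v\in F$. Otherwise set $X_v=1$ exactly when $\xi_v\le p_v(1\mid X_{pa(v)})$. If $\xi$ is uniform, then for $x_F=0$,

$$\Pr\{X(F,\xi)=x\}=\prod_{u\notin F}p_u(x_u\mid x_{pa(u)}).$$

Suppose that $v\notin F$, $ch(v)\subseteq F$ and $|F|<w$. Then $X(F\cup\{v\},\xi)$ is obtained from $X(F,\xi)$ by setting the single coordinate $v$ to zero. Let $x$ have $x_F=0$ and $x_v=1$, and let $x'$ be its neighbor with $x'_v=0$. The product of the tables outside $F\cup\{v\}$ has the same value at $x$ and $x'$. This value is at least $\Pr\{X(F,\xi)=x\}$ and at most $\delta^{-w}\min\{P(x),P(x')\}$. Therefore

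$$\mathbb E\big[f(X(F,\xi))-f(X(F\cup\{v\},\xi))\big]^2\le\delta^{-w}\mathcal E_P(f).\tag{4}$$

Take independent uniform vectors $\xi$ and $\xi'$. Let $\xi^t_v=\xi'_v$ if $v\in F_0\cup\cdots\cup F_t$, and $\xi^t_v=\xi_v$ otherwise. Each $\xi^t$ is uniform. Put $Y_t=X(F_t,\xi^t)$.

The vectors $\xi^{t-1}$ and $\xi^t$ agree outside $F_t$, so $Y_t=X(F_t,\xi^{t-1})$. Thus (4) applies to every pair $Y_{t-1},Y_t$, whether the step adds or removes a vertex. Moreover, $Y_0=X(\emptyset,\xi)$ and $Y_L=X(\emptyset,\xi')$ are independent draws from $P$. By the Cauchy–Schwarz inequality,

$$2\operatorname{Var}_Pf=\mathbb E[f(Y_0)-f(Y_L)]^2\le L\sum_{t=1}^L\mathbb E[f(Y_{t-1})-f(Y_t)]^2\le L^2\delta^{-w}\mathcal E_P(f).$$

□

**Proof of Theorem 2:** The schedule in Step 1 is legal and has width at most $m+1$ and length at most $2n$. In Step 2, both $A$ and $B$ are nonempty. No vertex of $B$ has a child in $A$, and in both combinations the children in $B$ of a vertex of $A$ are held whenever that vertex moves. So both combinations are legal, and both visit every vertex.

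Each combination has length at most $3L_AL_B$, where $L_A$ and $L_B$ are the lengths of the two parts. Induction gives $3L\le(6n)^{2^j}$.

For the width, put $\alpha_j=3/(j+3)$ and $\beta_j=(2^{j+1}-1)(\Delta+d+1)$. We show that the width is at most $\alpha_jm+\beta_j$. This holds when Step 1 applies. Assume it for $j$, write $\alpha=\alpha_j$, and consider a split at level $j+1$.

Let $e$ be the number of edges from $A$ to $B$. By maximality, $A$ spans more than $m/2-d$ edges. Thus each part spans at most $m/2+d$ edges, and together they span $m-e$. The two combinations have widths at most

$$e+\alpha(m/2+d)+\beta_j\qquad\text{and}\qquad\alpha(m-e)+2\beta_j+\Delta.$$

Average these bounds with weights $\alpha/(1+\alpha)$ and $1/(1+\alpha)$. The terms in $e$ cancel, and the smaller width is at most

$$\frac{\alpha(2+\alpha)}{2+2\alpha}\,m+2\beta_j+\Delta+d.$$

The reciprocal of the coefficient of $m$ is $1/\alpha+1/(2+\alpha)$. This is at least $1/\alpha+1/3=1/\alpha_{j+1}$, which completes the induction. □

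**Proof of Theorem 3:** Let $I$ consist of $J$ and all vertices with more than $n^{1/4}$ children. Then $|I|\le|J|+dn^{3/4}$. For a value $y$ of $x_I$ extending the fixed values, let $R_y=R(\cdot\mid x_I=y)$.

The product of the tables outside $I$, with $x_I=y$ inserted, is a $(d,\delta)$-network $P^y$ on $V\setminus I$. Theorems 1 and 2 give $\Phi(P^y)\le e^{O(k)}$. Also,

$$\operatorname{osc}(\log R_y-\log P^y)\le\kappa+|I|\log(1/\delta),\qquad R(x_I=y)\ge e^{-\kappa}\delta^{|I|},$$

where the second bound uses Lemma 1. By Lemma 2, there is $\Theta=\exp\{O(\kappa+|J|+k)\}$ such that $\Phi(R_y)\le\Theta$ and $R(x_I=y)\ge1/\Theta$ for all $y$.

Let $\mu_y$ be the mean of $f$ under $R_y$. Summing the inequalities for the distributions $R_y$ gives

$$\sum_xR(x)(f(x)-\mu_{x_I})^2\le\Theta\,\mathcal E_R(f).\tag{5}$$

Suppose that $y$ and $y'$ differ in one variable. Match each $x$ extending $y$ with its neighbor $x'$ extending $y'$. Then

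$$(\mu_y-\mu_{y'})^2\le3\big[(f(x)-\mu_y)^2+(f(x)-f(x'))^2+(f(x')-\mu_{y'})^2\big].$$

Multiply by $\min\{R(x),R(x')\}$, which is at least $e^{-\kappa}R(x)$, and sum over $x$. By (5),

$$(\mu_y-\mu_{y'})^2\le3e^\kappa\Theta(\Theta+1)\,\mathcal E_R(f).$$

Any two values of $x_I$ are joined by at most $n$ such changes. The law of total variance now gives $\Phi(R)\le\Theta+3n^2e^\kappa\Theta(\Theta+1)$. Since $\min R\ge e^{-\kappa}\delta^n$, Lemma 2 finishes the proof. □

The next lemma converts average accuracy of a polynomial into accuracy of its coefficients. It lets us handle slightly more than $\log n$ variables with a polynomial sample.

**Lemma 3.** Let $X$ be drawn from a $(d,\delta)$-network. Let $g$ have degree at most $d$ and involve at most $M\le qT$ variables, where $q$ and $T$ are positive integers. Let $\gamma$ be its largest absolute coefficient, and put $\Lambda=2^{d+1}(M+1)^d$. Then

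$$\Pr\big\{|g(X)|\ge\gamma\Lambda^{-(2q+2)^d}\big\}\ge\delta^{dT}.$$

**Proof.** Divide the variables, in topological order, into $q$ blocks of size at most $T$. Define $e_0=0$ and $e_j=(q+1)(e_{j-1}+1)$, so that $e_j\le(2q+2)^j$. We show by induction on $j\le d$ that, for degree at most $j$, we have $|g(X)|\ge\gamma\Lambda^{-e_j}$ with probability at least $\delta^{jT}$. The case $j=0$ is immediate.

Put $\lambda=\Lambda^{-e_{j-1}}$. Let $\gamma_i$ be the largest absolute coefficient of a monomial whose last variable lies in block $i$, and let $\gamma_0$ be the absolute constant term. Choose $i$ to maximize $\gamma_i(\Lambda/\lambda)^i$. Then

$$\gamma_i\ge\gamma(\lambda/\Lambda)^q,\qquad\gamma_{i'}\le\gamma_i\lambda/\Lambda\quad\text{for }i'>i.$$

Let $g'$ be the part of $g$ that involves no block after $i$. There are at most $(M+1)^d$ monomials, so $|g-g'|\le2^{-d-1}\gamma_i\lambda$ everywhere.

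We claim that $|g'(X)|\ge2^{-d}\gamma_i\lambda$ with probability at least $\delta^{jT}$. This is clear if $i=0$. Otherwise take a monomial attaining $\gamma_i$, and let $S\ne\emptyset$ be its variables in block $i$. Regard $g'$ as a polynomial in that block. The coefficient of $x^S$ is a polynomial of degree at most $j-1$ in the earlier blocks, with a coefficient of absolute value $\gamma_i$. By induction, its absolute value is at least $\gamma_i\lambda$ with probability at least $\delta^{(j-1)T}$.

This coefficient is an alternating sum of $2^{|S|}$ values of $g'$. On that event, therefore, some assignment to block $i$ gives $|g'|\ge2^{-d}\gamma_i\lambda$. By Lemma 1, this assignment has conditional probability at least $\delta^T$, which proves the claim.

On the event of the claim, $|g(X)|\ge\gamma_i\lambda/\Lambda\ge\gamma(\lambda/\Lambda)^{q+1}=\gamma\Lambda^{-e_j}$. □

**Lemma 4.** With polynomially many observations, the following hold with probability at least $1-2^{-n}$:

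(1) $\|\hat g_v-g_v\|\le1/n$ for every $v\notin W\cup H^*$;

(2) $|W|\le dk$ and $|U|=O(\log n)$.

**Proof.** Let $v\notin H^*$. The expected squared loss of $g$ exceeds that of $g_v$ by $\mathbb E(\sigma(g)-\sigma(g_v))^2$. Rounding the coefficients of $g_v$ toward zero gives a member of the searched class that is uniformly within $n\tau$ of $g_v$. With $n^2\tau^{-4}$ observations, Hoeffding's inequality and a union bound show that all empirical losses, for all $v$, are within $\tau^2$ of their means with the stated probability. Then

$$\mathbb E(\sigma(\hat g_v)-\sigma(g_v))^2\le2n^2\tau^2.\tag{6}$$

Suppose also that $\min\{\|g_v\|,\|\hat g_v\|\}\le\Gamma$. Since $\sigma'(t)\ge e^{-|t|}/4$, at every point

$$|\sigma(\hat g_v)-\sigma(g_v)|\ge\tfrac14e^{-\Gamma-1}\min\{|\hat g_v-g_v|,1\}.$$

Apply Lemma 3 to $\hat g_v-g_v$ with $M=2d(D+1)$, $T=\ell$ and $q=\lceil M/\ell\rceil=O(\log\log n)$. Here

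$$\Lambda^{(2q+2)^d}=\exp\{O((\log\log n)^{d+1})\}\le n.$$

So the left side of (6) is at least $\delta^{d\ell}e^{-2\Gamma-2}\min\{\gamma/n,1\}^2/16$. The factor multiplying the squared minimum is $n^{-O(1)}$, with an exponent independent of $c_1$. For large $c_1$ we obtain $\gamma\le n^{-2}$, and hence $\|\hat g_v-g_v\|\le1/n$. This proves (1).

By inequality (1) of Section 3.2, the same conclusion holds for every vertex with at most $\ell$ children, and such a vertex is then outside $W$. Hence $|W|\le dn/\ell\le dk$. Finally,

$$\sum_{v\notin W}\|\hat g_v\|\le\sum_v\|g_v\|+1+|H^*|\Gamma=O(n).$$

Each coefficient is counted for at most $d+1$ vertices in the definition of $U$. Thus $|U|=O(n/k)=O(\log n)$. □

From now on we assume the conclusions of Lemma 4. Whenever Theorem 3 applies with $\kappa+|J|=O(k)$, a run of length $2^{O(k)}$ has error at most $2^{-n^2}$. There are only $2^{O(k)}$ runs, so we may treat their outputs as exact at a total cost of less than $2^{-2n}$ in probability.

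**Lemma 5.** There is $\kappa=O(k)$, depending only on $n$, $d$ and $\delta$, for which the following holds with probability at least $1-2^{-n}$. For every $a$, the distribution $R_a$ satisfies both hypotheses of Theorem 3 with the fixed values $x_U=a$.

**Proof.** Call a set $J$ in Step 2 of RoughModel *good* if it contains $H^*$. For a good set, Lemma 4 gives

$$\Big\|\hat h_J-\sum_{S\not\subseteq J}\theta_Sx^S\Big\|\le1.\tag{7}$$

The remaining terms of $h$ depend only on $x_J$. Thus (2) and (7) allow us to apply Theorem 3 to $\pi_J(\cdot\mid x_J)$.

The integrand in (3) lies in $[e^{-k},e^k]$. By Hoeffding's inequality, $e^{4k}n^{O(1)}$ runs estimate the ratio with relative error at most $1/(2n)$ and failure probability at most $2^{-3n}$. A union bound covers all values $a$, all good sets and all ratios. On this event, $z_J$ is within 1 of $\log Z_J$ plus a constant.

By (7), $\log\pi_J(x_{V\setminus J}\mid x_J)$ is within 2 of $h(x)-\log P(x_J)$. Lemma 1 then gives

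$$\operatorname{osc}(r_J-h)\le|J|\log(1/\delta)+6\le\kappa_0\tag{8}$$

for every good $J$, with a common bound $\kappa_0=O(k)$. By (2) and (3), $r_J$ changes by at most $2k+2$ between neighbors.

For all $J\subseteq J'$ we have $\operatorname{osc}(r_J-r_{J'})\le\rho(J,J')$. If both sets are good, then (7) gives $\|f_2\|\le2$ and (8) gives $\operatorname{osc}f_1\le2\kappa_0+2$. Hence the candidate $J^*=W\cup U\cup H^*$ has value at most $2\kappa_0+4$ in Step 4, and so does $\hat J$.

The set $\hat J\cup J^*$ is good, and

$$\operatorname{osc}(r_{\hat J}-r_{\hat J\cup J^*})\le2\kappa_0+4.$$

It follows that $\operatorname{osc}(r_{\hat J}-h)\le3\kappa_0+4$, and that $r_{\hat J}$ changes by at most $2k+2\kappa_0+6$ between neighbors. Take $\kappa=3\kappa_0+2k+6$. This argument requires no accuracy from the runs for sets that are not good. □

**Proof of Theorem 4:** Assume the conclusions of Lemmas 4 and 5. By Lemma 1, each value $a$ has probability at least $\delta^{|U|}=n^{-O(1)}$. The second half of the data is independent of $U$ and of the rough models. With exponentially small failure probability, a polynomial sample therefore estimates the distribution of $x_U$ within $\varepsilon$ and supplies any prescribed polynomial number of independent observations from each $P_a$.

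Fix $a$ and write $R=R_a$. Lemma 5 gives $e^{-\kappa}\le P_a/R\le e^\kappa$. Every estimated ratio in RoughModel lies in $[e^{-k},e^k]$, so $|r|=O(n^2)$. Consequently

$$g^*=r+\log(P_a/R)$$

equals $h$ plus a constant of size $O(n^2)$. The coefficients of $h$ are $O(n)$, so $g^*$ belongs to the box searched in Correct. Write $s^*=s_{g^*}=P_a/(P_a+\nu R)$.

On this box, $\log s_g(x)$ and $\log(1-s_g(x))$ are bounded by $n^{O(1)}$ and are $n^{O(1)}$-Lipschitz in the coefficients. For the accuracy required below, the box has a net of $\exp(n^{O(1)})$ points. By Hoeffding's inequality and a union bound, $n^{O(1)}$ observations from $P_a$ and $\nu^2n^{O(1)}$ draws from $R$ estimate $\mathcal L$ uniformly within $\varepsilon^2/3$, with exponentially small failure probability. The returned polynomial $g$ then satisfies $\mathcal L(g)-\mathcal L(g^*)\le\varepsilon^2$.

Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions. Since $\mathrm{kl}(s,t)\ge(\sqrt s-\sqrt t)^2$,

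$$\varepsilon^2\ge\mathcal L(g)-\mathcal L(g^*)=\sum_x(P_a+\nu R)\,\mathrm{kl}(s^*,s_g)\ge\sum_x\nu R\,(\sqrt{s^*}-\sqrt{s_g})^2.$$

Put $Q=\nu Rs_g$ and $Q^*=\nu Rs^*$. As $P_a\le\varepsilon\nu R$, we have $(1-\varepsilon)P_a\le Q^*\le P_a$. The display says that $\|\sqrt Q-\sqrt{Q^*}\|_2\le\varepsilon$. By the Cauchy–Schwarz inequality, $\sum_x|Q-Q^*|\le\varepsilon(2+\varepsilon)$, and so

$$\sum_x|Q-P_a|\le4\varepsilon.$$

An accepted draw has distribution $Q/\sum_xQ$, which is within total variation distance $4\varepsilon$ of $P_a$. The acceptance probability is $\sum_xQ/\nu\ge1/(2\nu)$. We stop after $\lceil2\nu\log(1/\varepsilon)\rceil$ trials and return an arbitrary configuration if none has succeeded.

This truncation, the errors of the Gibbs runs, and the estimate of the distribution of $x_U$ each add at most $\varepsilon$. The total distance is at most $7\varepsilon=n^{-c}$. All failure probabilities are exponentially small, and there are polynomially many values $a$. A draw takes time $2^{O(k)}$, and the learning time is bounded in Section 4.3. □

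**Proof of Theorem 5:** We use the values $\pm1$. For a block $y$ of variables, let $\bar y$ be its mean. Call $y$ *clear* if $|\bar y|\ge0.9$. Each gate below takes the sign of a linear function of its parents, breaks a tie by a fair coin, and then flips the result independently with probability $0.01$.

*Layers.* We use the standard fact that, for some fixed degree, there are regular multigraphs of every size whose nontrivial normalized eigenvalues have absolute value at most $10^{-3}$ (see Hoory et al., 2006). Place a block $y$ on the vertices of such a graph. The neighborhood averages have mean squared distance at most $10^{-6}$ from $\bar y$. Hence all but a fraction $0.0004$ of them are within $0.05$ of $\bar y$.

A *layer* has $m$ outputs, an input block $y$, and possibly a second input block $z$. Each input block has size $m/2$, $m$ or $2m$. Assign one neighborhood average of each input block to each output, using all averages twice, all once, or half of them once, according to the size. The output is the gate for the average from $y$ plus one half of the average from $z$. An absent $z$ counts as zero.

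If $|\bar y+\bar z/2|\ge0.1$, then at least $99\%$ of the outputs have the sign of $\bar y+\bar z/2$ before the flips. By Hoeffding's inequality, more than $4\%$ are flipped with probability at most $e^{-\eta m}$, where $\eta=0.0018$. Apart from this event, the output is clear with that sign.

*Recursion.* Fix a power of two $m_0$ with $e^{-\eta m_0}\le1/256$. For $m=m_0,2m_0,4m_0,\ldots$, we build a network $N_m$ with $m$ inputs and $m$ outputs such that

(a) a clear input gives a clear output of the same sign, except with probability at most $e^{-\eta m}$, and

(b) every input gives a clear output, except with probability at most $\phi_m=\frac12\,4^{-m/m_0}$.

In $N_{m_0}$, a single gate $z$ reads $\bar y$, and every output gate reads $\bar y+z/2$. Property (a) holds whatever the value of $z$. If $z$ is not flipped, then $|\bar y+z/2|\ge1/2$. So (b) holds, because $0.01+1/256\le1/8$.

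In $N_{2m}$, a layer maps the input $y$ to a block of size $m$. This block passes through two copies of $N_m$ in succession, giving $z$. A final layer with inputs $y$ and $z$ produces $2m$ outputs. If $y$ is clear, then $\bar y+\bar z/2$ has the sign of $\bar y$ and absolute value at least $0.4$. This proves (a).

For (b), we consider two cases.

(1) Suppose that $|\bar y|\ge0.1$. The first layer, both copies and the final layer all give clear blocks with the sign of $\bar y$, except with total probability at most $4e^{-\eta m}$.

(2) Suppose that $|\bar y|<0.1$. Condition on the output of the first copy, and apply (a) or (b) to the second copy according to whether that output is clear. Then $z$ fails to be clear with probability at most $\phi_m^2+e^{-\eta m}$. If $z$ is clear, then $|\bar y+\bar z/2|\ge0.35$, and the final layer fails with probability at most $e^{-2\eta m}$.

In both cases the failure probability is at most

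$$\phi_m^2+4e^{-\eta m}\le\tfrac14\,16^{-m/m_0}+4\cdot256^{-m/m_0}\le\phi_{2m}.$$

*The bottleneck.* Every block is read by at most two layers or by one base network, so all degrees are bounded. The number of gates satisfies $S(2m)=2S(m)+3m$, and hence $S(m)=\Theta(m\log m)$. Give $N_m$ independent uniform inputs. Choose the largest $m$ with $m+S(m)\le n$, and add isolated uniform variables to reach $n$. Then $m=\Theta(k)$.

The resulting distribution $P$ is invariant under a global change of sign. The two events that the output is clear and positive, or clear and negative, therefore each have probability at least $7/16$. Start a chain from $P$ conditioned on the first event. By stationarity, its distribution is at most $3P$ at every time.

If each step changes fewer than $0.9m$ variables, the chain can reach the second event only through an output that is not clear. This happens within $t$ steps with probability at most $3t\phi_m$. Its distance from $P$ thus exceeds $1/4$ for all $t<1/(16\phi_m)$. By convexity, the same is true for the worst initial state. Since $1/\phi_m=2^{\Omega(k)}$, the theorem follows for a sufficiently small $c_0$. □
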